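# On Finding Solutions of Lowest or Nearly Lowest Rank to a Gaussian Linear Semi-definite Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lowest rank of an $n\times n$ positive semi-definite matrix that satisfies a trace constraint and $m-1$ Gaussian linear constraints, all of which hold at the identity. No low rank solution is planted. Almost surely the rank is at least $r_*$, the least $r$ with $nr-r(r-1)/2\ge m$. We show that, with high probability, this bound is nearly attained. If $r_*\le(1-\theta)n$ for a fixed $\theta>0$, the lowest rank is at most $r_*+O(\log n)$. If $m=o(n^2/\log n)$, it is $r_*$ or $r_*+1$, and it is exactly $r_*$ for all but a vanishing fraction of the values of $m$. A deterministic algorithm converges geometrically to a solution within these bounds, at polynomial cost in real arithmetic operations and eigenvalue decompositions. For purely Gaussian constraints, we obtain a similar result for the generalized lowest rank problem, when $m$ is small compared with the square of the largest block size.

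**Keywords.** Rank minimization; Linear semi-definite feasibility problem; Random spectrahedron; Pataki range; Burer–Monteiro factorization.

## 1 Introduction

A linear semi-definite feasibility problem (LSDFP) asks for a positive semi-definite $n\times n$ matrix satisfying $m$ linear equations. Finding a solution of the lowest rank is NP-hard. Sim [15] considers the more general problem of minimizing the sum of the ranks of the diagonal blocks. He relates it to concave minimization problems, among them the log-det heuristic of [8], and closes by asking for efficient ways to solve these, and so to solve the rank problem exactly or approximately. Recovery theorems such as [14] give an answer when the data come from a planted matrix of sufficiently low rank. They do not apply to a typical right-hand side.

When nothing is planted, the standard guarantee is that of Barvinok [3] and Pataki [13]: every extreme point of the feasible set has rank at most $\sqrt{2m}$. The general guarantees for the Burer–Monteiro factorization also start near this rank [5, 7]. In the other direction, generic data admit no solution of rank below

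$$r_*=\min\{r \mid d(r)\ge m\},\qquad d(r)=nr-\tfrac12r(r-1),$$

see [1]. For $m=o(n^2)$, the number $r_*$ is about $m/n$, far below $\sqrt{2m}$. Counting dimensions does not tell us where the lowest rank lies between these two ends, because a solution has to be real and positive semi-definite.

In this note, we show that for Gaussian constraints the lowest rank is at, or very near, the lower end, and that such a solution can be found efficiently. Section 2 treats a trace constraint together with Gaussian constraints that hold at the identity. For $r_*\le(1-\theta)n$ with $\theta>0$ fixed, we prove the following with high probability (Theorem 2.1 and Corollary 2.1).

- The lowest rank is at most $r_*+O(\log n)$.
- If $m=o(n^2/\log n)$, the lowest rank is at most $r_*+1$. It equals $r_*$ unless $m$ lies in a window of length $o(n)$ just below $d(r_*)$.
- At these ranks, a deterministic algorithm converges geometrically to an exact solution, and the Burer–Monteiro least squares problem has no spurious second-order stationary point.

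Throughout, cost is measured in real arithmetic operations and eigenvalue decompositions.

The closest earlier results concern rank one. Barvinok and Rudelson [4] show that a random affine subspace through the identity, of codimension at most a small multiple of $\sqrt n$, contains a positive semi-definite matrix of rank one. They ask whether the codimension can be proportional to $n$. Subag [16] proves concentration for the zero set of random homogeneous polynomial systems. Montanari and Subag [12] solve $n-O(\sqrt{n\log n})$ such equations in $n$ real unknowns by Hessian descent. Our case $r=1$ is the analogue of their result for quadratic equations, and we take from them the idea of moving along directions of negative curvature in the kernel of the Jacobian. Other work on random spectrahedra concerns the rank of the optimizer of a random linear objective [2], or volumes and singular points [6].

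For $r>1$, the equations $\mathrm{Tr}(A_iUU^T)=b_i$ are not rotation invariant in the $nr$ entries of $U$, and their geometry degenerates as $U$ loses rank. Our main step, Proposition 2.4, finds negative curvature uniformly over all singular values of $U$, for ranks up to $(1-\theta)n$.

In Section 3, we drop the trace constraint, allow an arbitrary right-hand side, and treat the generalized lowest rank problem of [15]. Section 4 concludes the note.

### 1.1 Notations and Definitions

We write $S^n$ for the symmetric $n\times n$ matrices with $\langle X,Y\rangle=\mathrm{Tr}(XY)$, and $D=n(n+1)/2$ for its dimension. The positive semi-definite cone is $S^n_+$, and $K_r$ is the set of its elements of rank at most $r$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. The operator, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_1$. The pseudo-inverse of $X$ is $X^\dagger$, and $X_-=(|X|-X)/2$.

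For an orthogonal projection $P$ of rank $r$, put $P^\perp=I-P$ and

$$T_P=\{Z\in S^n\mid P^\perp ZP^\perp=0\}.$$

This space has dimension $d(r)$. Its traceless elements form a hyperplane $T_P^0$.

A *standard Gaussian* element of a Euclidean space has independent $N(0,1)$ coordinates in an orthonormal basis. A *second-order stationary point* of a function is a point with zero gradient and positive semi-definite Hessian.

## 2 Main Results

We consider the problem

$$\begin{array}{ll}\min&\mathrm{rank}(X)\\ \text{subject to}&\mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\\&X\in S^n_+,\end{array}\tag{1}$$

where $1\le m\le D$. In this section, $A_1=I$, and $A_2,\dots,A_m$ are independent standard Gaussian elements of $S^n$. Almost surely the $A_i$ are linearly independent.

Let $\mathcal A$ be their span and $\Pi$ the orthogonal projection onto $\mathcal A$. The equations in (1) read $\Pi X=B$ for a unique $B\in\mathcal A$. We call (1) *centered* if $b_i=\mathrm{Tr}(A_i)$ for all $i$, that is, if $B=I$.

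We begin with the usual lower bound.

**Proposition 2.1** *Almost surely, every feasible point of the centered problem has rank at least $r_*$.*

**Proof:** Let $r<r_*$. The matrices of rank $r$ and trace $n$ form a semi-algebraic set of dimension at most $d(r)-1$, which does not contain $I$. For each such $X$, the tuples $(A_2,\dots,A_m)$ orthogonal to $X-I$ form a subspace of codimension $m-1$. Hence the tuples for which some such $X$ is feasible form a set of codimension at least $m-d(r)>0$. **QED**

The upper bound needs two probability estimates. The first says that a quadratic form with small trace and a well spread negative part is very likely to have many negative directions in a random subspace.

**Proposition 2.2** *For every $a\in(0,1)$ there is $c\in(0,1)$ with the following property. Let $p,s,d$ be integers with $1/c\le p\le s/200$ and $s\le d$. Let $Q\in S^d$ satisfy*

$$\|Q\|_F\le1,\qquad \mathrm{Tr}(Q)\le c\sqrt s,\qquad \sum_{i>p}\min\{\lambda_i(Q),0\}^2\ge a^2.$$

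*Then, with probability at least $1-e^{-cps}$, a uniformly distributed $s$-dimensional subspace of $\Re^d$ contains a subspace of dimension at least $cp$ on which $z^TQz\le-cd^{-2}\|z\|^2$.*

**Proof:** The constants $c_1,c_2,C_1,C_2,\varepsilon$ below depend only on $a$, and $c$ is chosen last. Assume that $Q$ is diagonal with entries $q_1\le\dots\le q_d$. Realize the random subspace as the column space of a standard Gaussian $d\times s$ matrix.

Fewer than $s/4$ of the $q_i$ exceed $2/\sqrt s$. Put $t=\lceil s/2\rceil$. Restrict the matrix to a $t$-dimensional subspace of $\Re^s$ that is annihilated by the corresponding rows and depends on those rows only. The other rows then form a standard Gaussian matrix $\Xi$ with $t$ columns. We delete these $q_i$ from $Q$ and work in the column space of $\Xi$. Now

$$Q\preceq 2t^{-1/2}I,\qquad \mathrm{Tr}(Q)\le2c\sqrt t,\qquad p\le t/100.$$

We claim that there are $h\in\{p,t\}$ and $\tilde Q$ with $Q\preceq\tilde Q\preceq2t^{-1/2}I$ such that the following event has probability at least $c_1$. There is a matrix $Y$ with at least $c_1h$ orthonormal columns for which

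$$Y^T\Xi^T\tilde Q\,\Xi Y\preceq-c_1\sqrt t\,I,\qquad\|\tilde Q\,\Xi Y\|_F^2\le C_1h,\qquad\|\Xi\|_F^2\le C_1d^2.\tag{2}$$

*Case 1: $q_{p+1}\ge-3/\sqrt t$.* Take $\tilde Q=Q$ and $h=t$. Let $\xi_i^T$ be the rows of $\Xi$, and put

$$W_i=\xi_i\xi_i^T-I,\qquad M=t^{-1/2}\sum_iq_iW_i.$$

Let $M'$ be the part of this sum with $i>p$ and $q_i<0$, and write $\tau=t^{-1}\mathrm{Tr}$. Since $\mathbb EW_i^2=(t+1)I$, we have $\mathbb E\tau(M^2)\le2$ and $\mathbb E\tau(M'^2)\ge a^2$.

The coefficients in $M'$ satisfy $\sum q_i^4\le9/t$. Also $\mathbb E\tau(W_i^4)=O(t^3)$ and $|\tau(W_iW_jW_iW_j)|\le\tau(W_i^2W_j^2)$. Expanding the fourth power therefore gives

$$\mathbb E\tau(M'^4)\le t^{-2}\left(O(t^3)\cdot 9/t+3(t+1)^2\right)\le C_2.$$

By the inequalities of Jensen and Hölder,

$$\mathbb E\tau(|M|)\ge\mathbb E\tau(|M'|)\ge a^3/\sqrt{C_2}=:4c_2.$$

As $\mathbb EM=0$, it follows that $\mathbb E\tau(M_-)\ge2c_2$.

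Let $\varphi$ be the fraction of the eigenvalues of $M$ that are at most $-c_2$. From $\tau(M_-)\le c_2+(\varphi\,\tau(M^2))^{1/2}$ we get $\mathbb E\varphi\ge c_2^2/2$. Hence $\varphi\ge c_2^2/4$ with probability at least $c_2^2/4$. Let $Y$ consist of the corresponding eigenvectors. Since $\Xi^TQ\Xi=\sqrt t\,M+\mathrm{Tr}(Q)I$, the first condition in (2) holds when $c\le c_2/4$ and $c_1$ is small. The other two follow from Markov's inequality, because $\mathbb E\|Q\Xi\|_F^2\le t$ and $\mathbb E\|\Xi\|_F^2\le d^2$.

*Case 2: $q_{p+1}<-3/\sqrt t$.* Take $h=p$, and obtain $\tilde Q$ by replacing $q_1,\dots,q_p$ with $-3/\sqrt t$. Let $\Xi_1$ consist of the first $p$ rows of $\Xi$ and $\Xi_2$ of the others, and let $Q_2$ be the part of $Q$ belonging to $\Xi_2$. Put $Y_0=\Xi_1^T(\Xi_1\Xi_1^T)^{-1/2}$. Then $\Xi_2Y_0$ is standard Gaussian and independent of $\Xi_1$, and

$$M:=Y_0^T\Xi^T\tilde Q\,\Xi Y_0=-3t^{-1/2}\,\Xi_1\Xi_1^T+(\Xi_2Y_0)^TQ_2(\Xi_2Y_0).$$

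We have $\mathrm{Tr}(Q_2)\le2c\sqrt t+\sqrt p\le\sqrt t$. Thus

$$\mathbb EM\preceq-2\sqrt t\,I,\qquad\mathbb E\|M-\mathbb EM\|_F^2=p(p+1)(9+\|Q_2\|_F^2)\le20p^2.$$

The expected number of eigenvalues of $M$ above $-\sqrt t$ is therefore at most $20p^2/t\le p/5$. So with probability at least $3/5$, at least $p/2$ eigenvalues are at most $-\sqrt t$. Let $Y$ be $Y_0$ times the matrix of the corresponding eigenvectors. Since $\mathbb E\|\tilde Q\,\Xi Y_0\|_F^2\le10p$, Markov's inequality again gives (2). This proves the claim.

We now amplify the probability. Let $\Omega$ be the set of all $\Xi$ for which such a $Y$ exists. If $\Xi\in\Omega$ and $\|\Delta\|_F\le\varepsilon\sqrt{ht}$, then

$$Y^T(\Xi+\Delta)^TQ(\Xi+\Delta)Y\preceq-c_1\sqrt t\,I+H,$$

where $H=Y^T(\Xi^T\tilde Q\Delta+\Delta^T\tilde Q\,\Xi+2t^{-1/2}\Delta^T\Delta)Y$. For small $\varepsilon$,

$$\|H\|_1\le(2\varepsilon\sqrt{C_1}+2\varepsilon^2)h\sqrt t\le c_1^2h\sqrt t/4.$$

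So $H$ has at most $c_1h/2$ eigenvalues above $c_1\sqrt t/2$. Also $\|\Xi+\Delta\|\le(\sqrt{C_1}+1)d$. Hence the column space of $\Xi+\Delta$ contains a subspace of the required kind.

For a standard Gaussian vector, $\mathbb P(\mathrm{dist}(\Xi,\Omega)>x)\le\mathbb P(\Omega)^{-1}e^{-x^2/4}$, see [11]. The failure probability is thus at most $c_1^{-1}e^{-\varepsilon^2ps/8}$. This is at most $e^{-cps}$ when $c$ is small and $p\ge1/c$. **QED**

**Proposition 2.3** *Let $J$ be a standard Gaussian $h\times(h+s)$ matrix with $h\le n^2$ and $s\ge8$, and let $k\ge1$. The probability that $k$ or more of its $h$ singular values are at most $n^{-2}$ does not exceed $n^{-ks/4}$.*

**Proof:** Assume $k\le h$. On this event, the $k\times k$ principal minors of $(JJ^T)^{-1}$ sum to at least $n^{4k}$. There are at most $n^{2k}$ of them, so one is at least $n^{2k}$.

The reciprocal of a given minor is the Gram determinant of $k$ rows of $J$ after the other rows have been projected out. It is distributed as a product of independent variables $\chi^2_{s+1},\dots,\chi^2_{s+k}$. For $j>s\ge8$,

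$$\mathbb E(\chi_j^2)^{-s/4}=2^{-s/4}\,\Gamma(j/2-s/4)/\Gamma(j/2)\le1.$$

Markov's inequality and a union bound give $n^{2k}n^{-ks/2}\le n^{-ks/4}$. **QED**

The next proposition is the main step. In its application, $R$ is a residual, $P$ projects onto the range of the current matrix $X$, and $F$ is a multiple of $X^\dagger$. The curvature of the rank constraint is the form $Z\mapsto\mathrm{Tr}(RZFZ)$. When $RP=0$, the trace of this form is $\frac12\mathrm{Tr}(R)\mathrm{Tr}(F)$, so it has the sign of $\mathrm{Tr}(R)$ whatever $F$ is. The same identity underlies the minimality of the sets of symmetric matrices with prescribed eigenvalue multiplicities [10].

**Proposition 2.4** *For every $\theta\in(0,1)$ there is $C$ with the following property. Let $n\ge C$, $1\le r\le(1-\theta)n$, $\beta\ge0$ and*

$$s:=d(r)-m\ \ge\ C\left(\sqrt{nr\log n}+r\log n+\beta^2nr\right).\tag{3}$$

*Then, with probability at least $1-e^{-2n}$, every $R\in\mathcal A$ with $\|R\|_F=1$ and $\mathrm{Tr}(R)\le\beta\sqrt n+1$ satisfies the following.*

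*(a) $\lambda_1(R)\le-1/n$.*

*(b) Let $P$ be any orthogonal projection of rank $r$ with $\|RP\|_F\le n^{-6}$, and let $F\in S^n_+$ satisfy $F=PFP$ and $\|F\|_F=1$. Then there is $Z\in T_P\cap\mathcal A^\perp$ with $\|Z\|_F=1$ and $\mathrm{Tr}(RZFZ)\le-n^{-5}$.*

**Proof:** The constant $C$ is chosen last, so $n$ may be assumed large.

*Step 1: the elements of $\mathcal A$ have spread spectra.* We use the escape theorem ([9]; [17, Theorem 9.4.7]). It states that, for absolute constants $C_0,c_0>0$, a uniformly distributed subspace of codimension $\ell\ge C_0w^2$ misses a given subset of the unit sphere of Gaussian width $w$ with probability at least $1-2e^{-c_0\ell}$.

The traceless elements of $\mathcal A$ form a uniformly distributed subspace of the traceless matrices, of codimension $D-m\ge D-d(r)\ge\theta^2n^2/2$. A standard Gaussian $G\in S^n$ has $\mathbb E\|G\|\le2\sqrt n$. So the traceless matrices with $\|R\|_F=1$ and $\|R\|_1\le a_0\sqrt n$ have width at most $2a_0n$. For a small $a_0=a_0(\theta)\le1$, none of them lies in $\mathcal A$, except with probability $2e^{-c_0\theta^2n^2/2}$.

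Write a general $R\in\mathcal A$ as $R^\circ+tI$ with $R^\circ$ traceless. Then $|t|n\le\|R\|_1$ and $\|R^\circ\|_1\le2\|R\|_1$, so $\sqrt n\|R\|_F\le3\|R\|_1/a_0$. With $a=a_0/24$, this says that

$$\|R\|_1\ge8a\sqrt n\,\|R\|_F\quad\text{for all }R\in\mathcal A.$$

Since $s\le nr$, (3) gives $\beta\le a$ for large $C$. If $R$ is as in the statement and $\bar R\in S^n$ satisfies $\|R-\bar R\|_1\le1$, it follows that

$$\mathrm{Tr}(\bar R)\le\beta\sqrt n+2,\qquad\mathrm{Tr}(\bar R_-)=\tfrac12\left(\|\bar R\|_1-\mathrm{Tr}(\bar R)\right)\ge3a\sqrt n.\tag{4}$$

Taking $\bar R=R$ proves (a).

Let $\mathcal G(Z)=(\langle A_i,Z\rangle)_{i=2}^m$. By the standard bound on the norm of a Gaussian matrix, $\|\mathcal G\|\le3n$ except with probability $e^{-n^2/2}$.

*Step 2: a union bound.* Take $c$ from Proposition 2.2, and put

$$p=\lfloor\min\{a^2n,s/200\}\rfloor,\qquad k=\lceil cp\rceil,\qquad\delta=n^{-10}.$$

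By (3), we have $p\ge1/c$ and $ps\ge(a^2C/400)\,nr\log n$. All nets below are taken in the Frobenius norm and lie inside the sets they cover. By covering the $n\times r$ orthonormal frames, we get a $\delta$-net $\mathcal P$ of the rank $r$ projections with at most $n^{11nr}$ elements.

Fix $P_0\in\mathcal P$. The restriction $J$ of $\mathcal G$ to $T^0_{P_0}$ is a standard Gaussian $(m-1)\times(m-1+s)$ matrix. Let $E\subseteq T^0_{P_0}$ be spanned by the eigenvectors of $J^TJ$ for its $\min\{s+k-1,d(r)-1\}$ smallest eigenvalues. Then $E$ is uniformly distributed and $s\le\dim E\le s+k-1$. By Proposition 2.3, except with probability $n^{-ks/4}$,

$$\mathrm{dist}(Z,E)\le n^2\|\mathcal G(Z)\|\quad\text{for all }Z\in T^0_{P_0}.\tag{5}$$

The space $P_0^\perp\mathcal AP_0^\perp$ depends only on the components of the $A_i$ orthogonal to $T_{P_0}$. It is therefore independent of $E$, and we condition on it. Choose $\delta$-nets of the two sets

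$$\{\bar R\in P_0^\perp\mathcal AP_0^\perp\mid\|\bar R\|_F\le1\text{ and (4) holds}\},\qquad\{\bar F\in S^n_+\mid\bar F=P_0\bar FP_0,\ \tfrac12\le\|\bar F\|_F\le1\}.$$

Both sets lie in spaces of dimension at most $nr$, so each net can be chosen with at most $n^{11nr}$ elements.

Fix points $R_0$ and $F_0$ of these nets. Let $v_i$ and $w_j$ be orthonormal eigenbases of $R_0$ on the range of $P_0^\perp$ and of $F_0$ on the range of $P_0$, with eigenvalues $\rho_i$ and $\gamma_j$. Let $Q$ be the matrix of the form $2\mathrm{Tr}(R_0ZF_0Z)$ on $T^0_{P_0}$. It has the eigenvalue $\rho_i\gamma_j$ at $(v_iw_j^T+w_jv_i^T)/\sqrt2$, and its other eigenvalues are zero. Hence $\|Q\|_F\le1$, and by (3) and (4),

$$\mathrm{Tr}(Q)\le(\beta\sqrt n+2)\sqrt r\le c\sqrt s.$$

After any $p$ of the $\rho_i$ are deleted, the remaining negative ones have absolute sum at least $3a\sqrt n-\sqrt p\ge2a\sqrt n$. Their squares therefore sum to at least $4a^2$. Applying this for each $j$, we get

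$$\sum_{i>p}\min\{\lambda_i(Q),0\}^2\ge4a^2\sum_j\gamma_j^2\ge a^2.$$

We apply Proposition 2.2 to a uniformly distributed $s$-dimensional subspace of $E$. Except with probability $e^{-cps}$, there is a subspace $E_-\subseteq E$ with $\dim E_-\ge k$ and

$$\mathrm{Tr}(R_0ZF_0Z)\le-\tfrac c2n^{-4}\|Z\|_F^2\quad\text{for all }Z\in E_-.\tag{6}$$

The probability that (5) or (6) fails for some choice of $P_0,R_0,F_0$ is at most

$$n^{11nr}\left(n^{-ks/4}+n^{22nr}e^{-cps}\right).$$

For large $C$, this and the failure probabilities of Step 1 sum to at most $e^{-2n}$. From now on we assume that no failure occurs.

*Step 3: passing from the nets to all points.* Let $R,P,F$ be as in (b), and choose $P_0\in\mathcal P$ within $\delta$ of $P$. Then

$$\|R-P_0^\perp RP_0^\perp\|_F\le2\|RP_0\|_F\le4n^{-6},\qquad\|F-P_0FP_0\|_F\le2\delta.$$

By (4), these two compressions lie in the two sets of Step 2. So there are net points with $\|R-R_0\|_F\le5n^{-6}$ and $\|F-F_0\|_F\le5n^{-6}$. Let $E$ and $E_-$ belong to $P_0,R_0,F_0$.

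Consider any $Z\in T_P\cap\mathcal A^\perp$ with $\|Z\|_F=1$. It is traceless, and $\|P_0^\perp ZP_0^\perp\|_F\le2\delta$. Removing this block and correcting the trace by a multiple of $P_0$ gives $Z'\in T^0_{P_0}$ with $\|Z-Z'\|_F\le n\delta$. Since $\mathcal G(Z)=0$, we have $\|\mathcal G(Z')\|\le3n^2\delta$. Then (5) yields

$$\mathrm{dist}(Z,E)\le4n^{-6}.$$

Thus the orthogonal projection onto $E$ is injective on $T_P\cap\mathcal A^\perp$, a space of dimension at least $s$. As $s+k>\dim E$, its image meets $E_-$ nontrivially. So we can choose the unit matrix $Z$ such that its projection $Z_0$ lies in $E_-$. Replacing the four factors one at a time and using (6), we obtain

$$\mathrm{Tr}(RZFZ)\le\mathrm{Tr}(R_0Z_0F_0Z_0)+20n^{-6}\le-\tfrac c4n^{-4}+20n^{-6}\le-n^{-5}.$$

This proves (b). **QED**

We now describe the algorithm. Let $X\in K_r$, let $P$ be the orthogonal projection onto its range, and for $Z\in T_P$ put

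$$V(Z)=(I-\tfrac12P)ZX^\dagger Z(I-\tfrac12P).$$

The matrix $L=(I-\frac12P)ZX^\dagger$ satisfies $LX+XL^T=Z$ and $LXL^T=V(Z)$. Therefore

$$X+Z+V(Z)=(I+L)X(I+L)^T\in K_r,\qquad\|V(Z)\|_F\le\|X^\dagger\|\,\|Z\|_F^2.\tag{7}$$

**Algorithm 2.1** Put $u=n^{-15}$ and start from $X=0$. While $R=\Pi X-B$ is nonzero, put $\rho=\|R\|_F$ and update $X$ as follows.

1. Let $X'$ be a point of $K_r$ nearest to $X-R$. If $\|\Pi X'-B\|_F\le(1-u)\rho$, replace $X$ by $X'$.
2. Otherwise, choose $Z\in T_P\cap\mathcal A^\perp$ with $\|Z\|_F=1$ that minimizes $\langle R,V(Z)\rangle$. Replace $X$ by $X+tZ+t^2V(Z)$, where $t^2=n^{-6}\rho/\|X^\dagger\|_F$.

Step 1 truncates an eigenvalue decomposition, and Step 2 finds a least eigenvector of a quadratic form in at most $n^2$ variables. Apart from these decompositions, an iteration takes polynomially many arithmetic operations.

We also consider the Burer–Monteiro least squares function

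$$f(U)=\tfrac12\sum_{i=1}^m\left(\mathrm{Tr}(A_iUU^T)-b_i\right)^2,\qquad U\in\Re^{n\times r}.$$

**Theorem 2.1** *Let $\theta,n,r,m,\beta$ be as in Proposition 2.4. With probability at least $1-e^{-2n}$, the following hold simultaneously for all $b$ with $\|B-I\|_F\le\beta\sqrt n$.*

*(a) Algorithm 2.1 is well defined, and its iterates converge to a feasible point of (1) of rank at most $r$. For $0<\epsilon<1$, they are within $\epsilon\|B\|_F$ of this point after $O(n^{15}\log(n/\epsilon))$ iterations.*

*(b) Every second-order stationary point of $f$ satisfies $f(U)=0$.*

**Proof:** Assume the conclusion of Proposition 2.4, and recall that $n$ is large and $\beta\le1$.

(a) We show by induction that each iteration multiplies $\rho$ by at most $1-u$. Suppose that the test in Step 1 fails. Since $\Pi(X-R)=B$, we have $\|\Pi X'-B\|_F\le\|X'-X+R\|_F$. By the choice of $X'$,

$$\|R+H\|_F>(1-u)\rho\quad\text{whenever }X+H\in K_r.\tag{8}$$

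We use (8) with three choices of $H$.

First, $\rho\le\|B\|_F\le2\sqrt n$ by induction. As $I\in\mathcal A$, we get $\|X\|_F\le\mathrm{Tr}(X)=\mathrm{Tr}(R+B)\le4n$. Taking $H=-n^{-4}\rho X$ in (8) and squaring gives

$$\langle R,X\rangle\le(un^4+8n^{-2})\rho\le\rho.$$

Since $\langle R,B\rangle=\langle R,X\rangle-\rho^2$, it follows that

$$\mathrm{Tr}(R)=\langle R,I-B\rangle+\langle R,B\rangle\le(\beta\sqrt n+1)\rho.\tag{9}$$

So Proposition 2.4 applies to $R/\rho$.

Second, by part (a) of that proposition, there is a unit vector $v$ with $v^TRv\le-\rho/n$. Let $\lambda$ be the $r$-th largest eigenvalue of $X$, with unit eigenvector $w$. Taking $H=(\rho/n)vv^T-\lambda ww^T$ in (8) gives

$$(1-u)\rho<\left(1-\frac1{2n^2}\right)\rho+\lambda.$$

Hence $\lambda\ge\rho/(4n^2)$. In particular, $X$ has rank $r$ and $\|X^\dagger\|\le4n^2/\rho$.

Third, let $R_T$ be the orthogonal projection of $R$ onto $T_P$. Take $H=-\sigma R_T+\sigma^2V(R_T)$ with $\sigma=1/(16n^2)$. By (7) and (8),

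$$(1-u)\rho<\rho-\frac{\sigma\|R_T\|_F^2}{2\rho}+\frac{4n^2\sigma^2\|R_T\|_F^2}{\rho}=\rho-\frac{\|R_T\|_F^2}{64n^2\rho}.$$

Thus $\|RP\|_F\le\|R_T\|_F\le8n\sqrt u\,\rho\le n^{-6}\rho$.

We can now apply Proposition 2.4(b) with $F=X^\dagger/\|X^\dagger\|_F$. The matrix $(I-\frac12P)R(I-\frac12P)$ differs from $R$ by at most $2n^{-6}\rho$ in the Frobenius norm. So the matrix $Z$ chosen in Step 2 satisfies

$$\langle R,V(Z)\rangle\le-\tfrac12n^{-5}\rho\,\|X^\dagger\|_F.$$

The new iterate lies in $K_r$ by (7). Since $\Pi Z=0$, its residual is $R+t^2\Pi V(Z)$, whose squared norm is at most

$$(1-n^{-11}+n^{-12})\rho^2\le(1-u)^2\rho^2.$$

This completes the induction.

Let $X_j$ be the iterates and $\rho_j\le(1-u)^j\|B\|_F$ the norms of their residuals. In either step,

$$\|X_{j+1}-X_j\|_F\le2\rho_j+(\rho_j\|X_j\|_F)^{1/2}.$$

This gives $\|X_{j+1}\|_F^{1/2}\le\|X_j\|_F^{1/2}+2\rho_j^{1/2}$, and so $\|X_j\|_F\le16u^{-2}\|B\|_F$. Summing the step lengths, we see that the iterates have a limit $X_\infty$ with

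$$\|X_j-X_\infty\|_F\le12u^{-2}(1-u)^{j/2}\|B\|_F.$$

The limit lies in $K_r$ and has zero residual.

(b) Let $U$ be a second-order stationary point. Put $X=UU^T$, $y_i=\mathrm{Tr}(A_iX)-b_i$ and $R=\sum_iy_iA_i$. Stationarity means that $RU=0$ and

$$\langle R,WW^T\rangle+\tfrac12\sum_i\langle A_i,UW^T+WU^T\rangle^2\ge0\quad\text{for all }W\in\Re^{n\times r}.\tag{10}$$

Suppose that $y\ne0$, so that $R\ne0$. We have $\langle R,B\rangle=\langle R,X\rangle-\|y\|^2<0$, and hence

$$\mathrm{Tr}(R)\le\langle R,I-B\rangle\le\beta\sqrt n\,\|R\|_F.\tag{11}$$

So Proposition 2.4 applies to $R/\|R\|_F$.

If $\mathrm{rank}(U)<r$, take $W=vw^T$ with $Uw=0$, $w\ne0$ and $v^TRv<0$. This contradicts (10).

If $\mathrm{rank}(U)=r$, then $RP=0$. Take $Z$ from Proposition 2.4(b) with $F=X^\dagger/\|X^\dagger\|_F$, and put $W=LU$ with $L$ as in (7). Then $UW^T+WU^T=Z\in\mathcal A^\perp$, while $\langle R,WW^T\rangle=\mathrm{Tr}(RZX^\dagger Z)<0$. This again contradicts (10). **QED**

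Together with Proposition 2.1, the theorem locates the lowest rank.

**Corollary 2.1** *Fix $\theta\in(0,1)$. There is a constant $C'$ such that the following holds for all large $n$. Let (1) be centered, with $r_*\le(1-\theta)n$, and put*

$$\kappa=C'\left(\sqrt{\frac{r_*\log n}n}+\frac{r_*\log n}n\right),\qquad r=\begin{cases}r_*&\text{if }d(r_*)-m\ge\kappa n,\\ r_*+\lceil\kappa\rceil&\text{otherwise.}\end{cases}$$

*With probability at least $1-e^{-2n}$, the optimal value of (1) lies between $r_*$ and $r$, and both conclusions of Theorem 2.1 hold at rank $r$. In the first case, Algorithm 2.1 then converges to an optimal solution to (1).*

**Proof:** Let $C$ be the constant of Proposition 2.4 for $\theta/2$, and put $C'=4C/\theta$ and $\beta=0$. In the first case, (3) holds directly. In the second, $r\le2r_*$ and $r\le(1-\theta/2)n$ for large $n$. Therefore

$$d(r)-m\ge d(r)-d(r_*)\ge\kappa\theta n/2\ge C\left(\sqrt{nr\log n}+r\log n\right).$$

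Now apply Theorem 2.1 and Proposition 2.1. **QED**

We always have $\kappa=O(\log n)$. If $m=o(n^2/\log n)$, then $r_*\le2m/n+1$ gives $\kappa\to0$, and so $r\le r_*+1$. Moreover, of the $n-r_*+1$ values of $m$ that share a given $r_*$, at most $\kappa n+1$ fall under the second case. These are the statements made in the introduction.

### 2.1 Examples

The following hold for the centered problem with probability tending to one.

For $m=\lfloor10.5\,n\rfloor$, the lowest rank is exactly $11$, and Algorithm 2.1 converges to a solution of this rank. The Barvinok–Pataki bound is about $\sqrt{21n}$.

For $m=\lfloor D/2\rfloor$, the lowest rank is $(1-1/\sqrt2)n+O(\log n)$, or about $0.293\,n$. The Barvinok–Pataki bound is about $0.707\,n$.

The corollary can also be read as a statement about multiple eigenvalues. The space $\mathcal A^\perp$ is a uniformly distributed space of traceless matrices, of dimension $\ell=D-m$, and the feasible set is $(I+\mathcal A^\perp)\cap S^n_+$. If $\ell/n^2$ is bounded away from zero, then the largest multiplicity of the least eigenvalue of a nonzero matrix in $\mathcal A^\perp$ is $\sqrt{2\ell}-O(\log n)$.

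## 3 A Related Problem

In this section, all of $A_1,\dots,A_m$ are independent standard Gaussian elements of $S^n$, so there is no trace constraint. We define $\mathcal A$, $\Pi$, $B$ and $f$ as before. At the price of a term $r^2$ in the slack, the right-hand side can now be arbitrary, and may depend on the $A_i$.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $1\le r\le n$ and*

$$d(r)-m\ge C\left(\sqrt{nr\log n}+r^2\right).\tag{12}$$

*With probability at least $1-e^{-n}$, both conclusions of Theorem 2.1 hold simultaneously for all $b\in\Re^m$.*

**Proof:** For large $C$, (12) forces $r\le n/2$. By rotation invariance, $\|\Pi I\|_F^2/n$ is distributed as

$$(g_1^2+\dots+g_m^2)/(g_1^2+\dots+g_D^2),$$

where $g$ is standard Gaussian. Since $m\le nr$, the usual chi-square bounds show that the numerator is at most $8nr$ and the denominator is at least $n^2/4$, except with probability $e^{-2n}+e^{-D/16}$. With $\beta^2=32r/n$, we then have

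$$\mathrm{Tr}(R)=\langle R,\Pi I\rangle\le\beta\sqrt n\,\|R\|_F\quad\text{for all }R\in\mathcal A.\tag{13}$$

Apply Proposition 2.4 to $\mathcal A+\Re I$, with $m+1$ constraints, $\theta=1/2$ and this $\beta$. Condition (3) follows from (12) for large $C$, because $\beta^2nr=32r^2$ and $r\log n\le\sqrt{nr\log n}+r^2$. The conclusion of the proposition passes to the subspace $\mathcal A$.

The proof of Theorem 2.1 used $I\in\mathcal A$ and the assumption on $B$ only to derive (9) and (11). Both now follow from (13), and the rest of that proof is unchanged. **QED**

We turn to the generalized lowest rank problem of [15]:

$$\begin{array}{ll}\min&\sum_{k=1}^N\mathrm{rank}(X_{kk})\\ \text{subject to}&\mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\\&X\in S^n_+.\end{array}\tag{14}$$

Here the $X_{kk}$ are the diagonal blocks of $X$, of prescribed sizes $n_1,\dots,n_N$ that sum to $n$.

**Corollary 3.1** *There is an absolute constant $C''$ with the following property. Fix $b\ne0$, and put*

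$$\nu=\max_kn_k,\qquad\mu=\frac m\nu,\qquad\kappa=C''\left(\sqrt{\frac{(\mu+1)\log\nu}\nu}+\frac{(\mu+1)^2}\nu\right).$$

*Suppose that $\kappa\le\mu+1$. With probability at least $1-e^{-\nu}$, the optimal value of (14) lies between $\lceil\mu-\kappa\rceil$ and $r=\lceil\mu+\kappa\rceil$. On the same event, Algorithm 2.1, run on a largest diagonal block, converges to a feasible point of (14) with objective value at most $r$.*

**Proof:** Take $C''=4C+2$, with $C$ from Theorem 3.1. The assumption on $\kappa$ gives $\nu\ge C''(\mu+1)$ and $r\le2(\mu+1)\le\nu$. Moreover,

$$\nu r-\tfrac12r(r-1)-m\ge\nu\kappa-\tfrac12r^2\ge C\left(\sqrt{\nu r\log\nu}+r^2\right).$$

Set all entries of $X$ outside a largest diagonal block to zero. The corresponding blocks of the $A_i$ are independent standard Gaussian elements of $S^\nu$. So Theorem 3.1 gives the upper bound and the statement on the algorithm.

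For the lower bound, let $X\in S^n_+$ have objective value $t\ge1$. Its range lies in the direct sum of the ranges of the $X_{kk}$. Hence $X=WYW^T$, where $Y\in S^t$ and $W$ is block diagonal with blocks of size $n_k\times\mathrm{rank}(X_{kk})$. Such matrices form a semi-algebraic set of dimension at most $t\nu+t^2$.

For each of them, the tuples $(A_1,\dots,A_m)$ that make it feasible form an affine subspace of codimension $m$. The zero matrix is infeasible, since $b\ne0$. So almost surely every feasible point has $t\nu+t^2\ge m$. This implies $t\ge\mu-\mu^2/\nu\ge\mu-\kappa$. **QED**

Let $\nu\to\infty$. If $m=o(\nu^{3/2})$, then $\kappa\to0$, so the algorithm converges to an optimal solution to (14) unless $m/\nu$ is within $o(1)$ of an integer. If $m=o(\nu^2)$ and $m/\nu\to\infty$, then $\kappa=o(\mu)$, and its limit is optimal up to a factor $1+o(1)$.

## 4 Conclusion

For a centered Gaussian LSDFP with $r_*\le(1-\theta)n$, the lowest rank is, with high probability, within $O(\log n)$ of the bound given by counting dimensions. It equals that bound for most $m=o(n^2/\log n)$ (Corollary 2.1). Solutions within these bounds are reached by a descent method of polynomial cost (Theorem 2.1). For purely Gaussian constraints with $m$ small compared with the square of the largest block size, the same method solves the generalized lowest rank problem exactly or nearly so (Corollary 3.1).

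Several questions remain. We have not determined the exact lowest rank in the second case of Corollary 2.1, which is the only case that occurs when $r_*$ is much larger than $n/\log n$. Nor have we determined the largest corank when it is $o(n)$. The proofs rely on rotation invariance, and the exponent in the iteration bound has not been optimized. It would also be interesting to know whether local methods for the concave problems of [8, 15] reach the same ranks.
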